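# Decoy Atoms Let Iterative Affine Projection Recover Very Sparse Signals from $O(s^2\log^2 n)$ Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iterative Affine Projection (IAP) starts from the least-squares solution of $\mathbf y=A\mathbf x$ and, with unit step size, alternates hard thresholding with projection on the solution space. Its known recovery condition can hold for an $m\times n$ matrix only if $m>n/2$. For $Cs^2\log^2n\le m\le n^{2/3}/16$, we construct matrices on which the same algorithm recovers every $s$-sparse signal. They contain a few decoy atoms, which hold the free places in the support until the correct atoms are found. For approximately sparse signals, the approximation error is amplified by $O(n/m)$ at every sparsity level up to $s$. This is optimal for $s\ge2$, because every matrix of this size has amplification $\Omega(n/m)$ at level 1 or 2. For $s\ge2$ and almost every matrix of this size, recovering all $s$-sparse signals requires an atom of unusually high leverage, so Gaussian matrices fail with high probability.**

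## I. Introduction

In sparse recovery, a signal $\mathbf x^*\in\mathbb R^n$ with at most $s$ nonzero entries has to be found from $\mathbf y=A\mathbf x^*$. Here $A\in\mathbb R^{m\times n}$ has full row rank, and its columns are called atoms. Guarantees are usually expressed through the Restricted Isometry Property (RIP). The RIP constant $\delta_k(A)$ is the least $\delta$ such that

$$\big|\|A\mathbf x\|^2-\|\mathbf x\|^2\big|\le\delta\|\mathbf x\|^2\quad\text{for all $k$-sparse }\mathbf x,$$

where $\|\cdot\|$ is the Euclidean norm. Through the RIP, $O(s\log(en/s))$ Gaussian measurements are known to suffice for $\ell_1$ minimization [2].

Cleju and Ciocoiu [1] study Iterative Affine Projection (IAP), an algorithm that depends only on the row space of $A$. For the reduced SVD $A=USV^T$, their guarantee is that IAP with unit step size recovers all $s$-sparse signals if

$$\delta_{2s}(V^T)<1/2. \tag{1}$$

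The same iteration and condition appear in the work of Qiu and Dogandžić [3] and of Hesse, Luke and Neumann [4]. Li, Liu and Mi [5] use a related condition on the same whitened matrix. Since the squared column norms of $V^T$ sum to $m$, any bound $\delta_k(V^T)\le\delta$ forces $m\ge(1-\delta)n$. In particular, (1) needs $m>n/2$. For $m\ll n$, IAP is a hard thresholding method with a very short step, and the guarantees of [6] for such steps require keeping many more than $s$ entries.

We ask how far below $n/2$ the unmodified algorithm can go, and at what cost in stability. Let $\sigma_s(\mathbf x)$ be the Euclidean distance from $\mathbf x$ to the $s$-sparse vectors. Let $K_s(A)$ be the least $K$ such that the iterates of IAP at sparsity level $s$ satisfy

$$\limsup_{k\to\infty}\|\mathbf x^k-\mathbf x^*\|\le K\sigma_s(\mathbf x^*)\quad\text{for all }\mathbf x^*\in\mathbb R^n,$$

with $K_s(A)=\infty$ if there is none. Define $\kappa_s(A)\le K_s(A)$ in the same way, using only $(s+1)$-sparse signals. If either constant is finite, all $s$-sparse signals are recovered exactly.

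Our main result, given by Theorems III.2 and IV.2, is that for $s\ge2$ and $Cs^2\log^2n\le m\le n^{2/3}/16$,

$$\frac{n}{20m}\ \le\ \inf_A\ \max_{1\le t\le s}K_t(A)\ \le\ \frac{241n}{m}. \tag{2}$$

Throughout, $C$ and $c$ denote positive absolute constants. The lower bound exceeds the order $\sqrt{n/m}$ that applies to all decoders [7]. It also holds for $\kappa_t$, whose analogue for $\ell_1$ minimization with Gaussian matrices is bounded [2].

Artificial variables have been used before to prevent false selections, as random probes in feature selection [8] and as a noise collector in $\ell_1$ minimization [9]. Our decoys have a similar purpose, but they are coordinates of the signal and must themselves be recovered.

## II. The algorithm and the decoy construction

Let $Q=A^\dagger A$ and $P=I-Q$ be the projectors on the row space and on the null space of $A$. The *leverage* of atom $i$ is $Q_{ii}$. The leverages sum to $m$, and every $\mathbf r$ in the row space satisfies

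$$|r_i|\le\sqrt{Q_{ii}}\,\|\mathbf r\|. \tag{3}$$

We write $\mathbf e_i$ for the canonical basis vectors and $\mathbf x_T$ for the restriction of $\mathbf x$ to $T$, padded with zeros when needed. The operator $H_s$ keeps the $s$ entries of largest magnitude, preferring the smaller index in a tie.

**Algorithm 1** IAP at level $s$, with unit step size [1]

1. Set $\mathbf x^0=A^\dagger\mathbf y$.
2. For $k\ge0$, set $\mathbf v^k=H_s(\mathbf x^k)$ and $\mathbf x^{k+1}=\mathbf x^0+P\mathbf v^k$.

Put $\mathbf v^{-1}=0$, and let $F_k=\|\mathbf x^{k+1}-\mathbf v^k\|^2$ be the squared distance from $\mathbf v^k$ to the solution space. Both operations are projections, so we have the standard descent inequality (see [3])

$$F_{k+1}\le\|\mathbf x^{k+1}-\mathbf v^{k+1}\|^2\le\|\mathbf x^{k+1}-\mathbf z\|^2\quad\text{for every $s$-sparse }\mathbf z. \tag{4}$$

Taking $\mathbf z=\mathbf v^k$ shows that $F_k$ and $\|\mathbf x^k-\mathbf v^k\|$ are nonincreasing.

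For the construction, split the atoms into a set $\mathcal O$ of $n_0$ *ordinary* atoms and a set $\mathcal D$ of $d$ *decoys*. Let $m=p+q$, and assume

$$d=4q/3,\qquad q\le p,\qquad 16p^2\le n_0q.$$

Then $\alpha:=p/n_0\le1/16$. Take $\Phi\in\mathbb R^{p\times n_0}$, $B\in\mathbb R^{q\times n_0}$ and $\Psi\in\mathbb R^{q\times d}$ with

$$\Phi\Phi^T=\frac{n_0}pI,\qquad BB^T=\frac{n_0}qI,\qquad \Phi B^T=0,\qquad \Psi\Psi^T=\frac43I,$$

and define

$$A=\begin{pmatrix}\Phi&0\\ \alpha B&\Psi\end{pmatrix},\qquad M=\begin{pmatrix}B&\Psi\end{pmatrix}. \tag{5}$$

Informally, a unit error on one ordinary atom produces an update of size about $\alpha$ on that atom, $\alpha/\sqrt q$ on the decoys, and $\alpha/\sqrt p$ on the other atoms. For $q\ll p$, the free places in the support therefore go to decoys. Since decoys have high leverage, their coefficients do not build up over the iterations, and correct atoms can displace them later.

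To make this precise, associate to each vector $\mathbf h$ the weighted vector $\tilde{\mathbf h}=\alpha\mathbf h_{\mathcal O}+\mathbf h_{\mathcal D}$. We have $AA^T=\operatorname{diag}(\alpha^{-1}I,b^{-1}I)$, where

$$b=\Big(\frac43+\frac{p^2}{n_0q}\Big)^{-1}\in[0.71,\,0.75].$$

Since $A\mathbf h=(\Phi\mathbf h_{\mathcal O},M\tilde{\mathbf h})$, it follows that

$$(Q\mathbf h)_{\mathcal O}=\Phi^T\Phi\tilde{\mathbf h}_{\mathcal O}+\alpha bB^TM\tilde{\mathbf h},\qquad (Q\mathbf h)_{\mathcal D}=b\Psi^TM\tilde{\mathbf h}. \tag{6}$$

We use the standard fact [2] that, for any matrix $W$, $|\langle W\mathbf a,W\mathbf a'\rangle|\le\delta_k(W)\|\mathbf a\|\|\mathbf a'\|$ when $\mathbf a,\mathbf a'$ have disjoint supports of total size at most $k$.

**Lemma II.1.** *Let $\Omega\supseteq\mathcal D$. Suppose that the submatrices of $\Phi$ and $M$ formed by their columns in $\Omega$ have RIP constants of order $3s$ at most $1/20$. Then, for every nonzero $2s$-sparse $\mathbf h$ supported in $\Omega$ and every set $J$ with $|J|\le2s$,*

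$$0.9\sqrt\alpha\,\|\mathbf h\|<\|Q\mathbf h\|<1.05\,\|\tilde{\mathbf h}\|/\sqrt\alpha, \tag{7}$$

$$\langle Q\mathbf h,\tilde{\mathbf h}\rangle>0.63\,\|\tilde{\mathbf h}\|^2, \tag{8}$$

$$\|(Q\mathbf h)_{\mathcal D\setminus J}\|>0.35\,\|\tilde{\mathbf h}\|. \tag{9}$$

*Proof.* The quantity $\|Q\mathbf h\|^2=\alpha\|\Phi\mathbf h_{\mathcal O}\|^2+b\|M\tilde{\mathbf h}\|^2$ is at least $0.95\alpha\|\mathbf h\|^2$. It is at most $1.05(\alpha^{-1}+0.75)\|\tilde{\mathbf h}\|^2\le1.1\|\tilde{\mathbf h}\|^2/\alpha$. This proves (7).

Put $X=\|\tilde{\mathbf h}_{\mathcal O}\|$ and $Y=\|\mathbf h_{\mathcal D}\|$. By (6),

$$\begin{aligned}\langle Q\mathbf h,\tilde{\mathbf h}\rangle&=\|\Phi\tilde{\mathbf h}_{\mathcal O}\|^2+b\Big(\alpha\|B\tilde{\mathbf h}_{\mathcal O}\|^2+(1+\alpha)\langle B\tilde{\mathbf h}_{\mathcal O},\Psi\mathbf h_{\mathcal D}\rangle+\|\Psi\mathbf h_{\mathcal D}\|^2\Big)\\&\ge0.95X^2+b(0.95Y^2-0.1XY)\ \ge\ 0.9X^2+0.9bY^2,\end{aligned}$$

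which gives (8).

Finally, let $\mathbf w=M\tilde{\mathbf h}$. Then

$$\|(Q\mathbf h)_{\mathcal D\setminus J}\|^2=b^2\Big(\tfrac43\|\mathbf w\|^2-\|(\Psi^T\mathbf w)_{J\cap\mathcal D}\|^2\Big)\ge0.71^2\big(\tfrac43-1.05\big)\,0.95\,\|\tilde{\mathbf h}\|^2.$$

The constant exceeds $0.35^2$, which gives (9). □

## III. Theoretical guarantees for exact and stable recovery

We first give a deterministic condition, which also covers noisy measurements.

**Theorem III.1.** *Let $A$ be as in (5), with*

$$pd\le n_0,\qquad \delta_{3s}(M)\le\frac1{20},\qquad \delta_{3s}(\Phi)\le\frac1{20\sqrt d}.$$

*Let $\mathbf x^*\in\mathbb R^n$ be $s$-sparse, $\mathbf y=A\mathbf x^*+\boldsymbol\eta$ and $\xi=\|A^\dagger\boldsymbol\eta\|$. Then IAP at level $s$ satisfies, for all $k\ge0$,*

$$\|\mathbf x^k-\mathbf x^*\|\le\frac2{\sqrt\alpha}\Big(1-\frac\alpha5\Big)^{k/2}\|\mathbf x^0\|+\frac{120}\alpha\,\xi.$$

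*Proof.* Lemma II.1 applies with $\Omega$ equal to the set of all atoms. In addition, (6) and $\alpha\le1/d$ give, for every nonzero $2s$-sparse $\mathbf h$ and every $j\in\mathcal O$ with $h_j=0$,

$$|(Q\mathbf h)_j|\le\big(\delta_{3s}(\Phi)+\alpha b\,\delta_{3s}(M)\big)\|\tilde{\mathbf h}\|<\frac{\|\tilde{\mathbf h}\|}{10\sqrt d}. \tag{10}$$

Let $S=\operatorname{supp}\mathbf x^*$, $\boldsymbol\zeta=A^\dagger\boldsymbol\eta$ and $\mathbf h^k=\mathbf x^*-\mathbf v^k$. For $k\ge-1$,

$$\mathbf x^{k+1}=\mathbf v^k+Q\mathbf h^k+\boldsymbol\zeta=\mathbf x^*-P\mathbf h^k+\boldsymbol\zeta.$$

Call $\mathbf v^k$ *clean* if it is supported in $S\cup\mathcal D$. Suppose that $\mathbf v^k$ is clean and that $\mathbf h=\mathbf h^k$ satisfies $\|\tilde{\mathbf h}\|>100\xi$. We prove three facts.

(i) *The residual contracts.* The vector $\mathbf z=\mathbf v^k+\tilde{\mathbf h}$ vanishes outside $S$. By (4) and (8),

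$$F_{k+1}\le\|Q\mathbf h+\boldsymbol\zeta-\tilde{\mathbf h}\|^2=F_k-2\langle Q\mathbf h+\boldsymbol\zeta,\tilde{\mathbf h}\rangle+\|\tilde{\mathbf h}\|^2\le F_k-0.24\|\tilde{\mathbf h}\|^2.$$

By (7), $\sqrt{F_k}\le1.06\|\tilde{\mathbf h}\|/\sqrt\alpha$. Hence $F_{k+1}\le(1-\alpha/5)F_k$.

(ii) *At least $s$ decoy entries of $\mathbf x^{k+1}$ exceed $\tau=\|\tilde{\mathbf h}\|/(3\sqrt d)$ in magnitude.* Otherwise, let $J$ consist of these decoys and the support of $\mathbf v^k$. Then $|J|\le2s$ and

$$\|(Q\mathbf h)_{\mathcal D\setminus J}\|\le\sqrt d\,\tau+\xi<0.35\|\tilde{\mathbf h}\|,$$

contradicting (9).

(iii) *The vector $\mathbf v^{k+1}$ is clean.* Let $j\in\mathcal O\setminus S$. Applying (7) to $\mathbf e_j$ gives $\sqrt{Q_{jj}}<1.05\sqrt\alpha\le1.05/\sqrt d$. By (3) and (10),

$$|x_j^{k+1}|\le\big(0.1\|\tilde{\mathbf h}\|+1.05\xi\big)/\sqrt d<\tau.$$

By (ii), atom $j$ is not selected.

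The vector $\mathbf v^{-1}=0$ is clean, and $F_{-1}=\|\mathbf x^0\|^2$. The contraction therefore continues until the first time, if any, that $\|\tilde{\mathbf h}^k\|\le100\xi$. At that time $\sqrt{F_k}\le106\xi/\sqrt\alpha$ by (7), and $F_k$ never increases afterwards. Thus, for all $k\ge0$,

$$\|Q\mathbf h^{k-1}\|\le\sqrt{F_{k-1}}+\xi\le(1-\alpha/5)^{k/2}\|\mathbf x^0\|+107\xi/\sqrt\alpha.$$

The theorem follows from the lower bound in (7) and $\|\mathbf x^k-\mathbf x^*\|\le\|\mathbf h^{k-1}\|+\xi$. □

The proof uses the projector $Q$ only through (7)–(10). These are strict inequalities on compact sets of unit vectors, so the conclusion persists for all matrices whose row space is close enough to that of $A$.

The time scale $n/m$ cannot be improved. Any matrix has an atom with $Q_{ii}\le m/n$. For $\mathbf x^*=\mathbf e_i$ we have $F_k\le Q_{ii}$, and (3) gives $|x_i^k|\le(k+1)m/n$.

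We now choose the blocks at random. Let $\sqrt{p/n_0}\,\Phi$ and $\sqrt{q/n_0}\,B$ be disjoint groups of rows of a uniformly random orthogonal matrix of order $n_0$. Let $\sqrt{3/4}\,\Psi$ consist of $q$ rows of an independent one of order $d$. Two standard concentration bounds are needed:

- The squared length of the projection of a fixed vector on a uniformly random $r$-dimensional subspace deviates from its mean by a relative amount greater than $\delta\in(0,1]$ with probability at most $2e^{-c\delta^2r}$ [11].
- A coordinate of a uniformly random unit vector in $\mathbb R^r$ exceeds $t/\sqrt r$ in magnitude with probability at most $2e^{-t^2/2}$.

For a fixed $\mathbf z$, the first bound controls $\|\Phi\mathbf z_{\mathcal O}\|^2$, $\|B\mathbf z_{\mathcal O}\|^2$ and $\|\Psi\mathbf z_{\mathcal D}\|^2$. The second controls $\langle B\mathbf z_{\mathcal O},\Psi\mathbf z_{\mathcal D}\rangle$, because $\Psi\mathbf z_{\mathcal D}$ has a uniform direction independent of $B$. Let $W$ be a fixed set of $n'\ge k$ columns of $\Phi$ or $M$, and let $r$ be its number of rows. A union bound over $1/4$-nets, as in [12], gives

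$$\Pr\big(\delta_k(W)>\delta\big)\le C\binom{n'}{k}9^ke^{-c\delta^2r}. \tag{11}$$

**Theorem III.2.** *Let $Cs^2\log^2n\le m\le n^{2/3}/16$, $q=3\lfloor\sqrt m/3\rfloor$ and $p=m-q$. With probability at least $1-e^{-c\sqrt m}$, the random matrix (5) satisfies $K_t(A)\le241n/m$ for every $1\le t\le s$. In particular, IAP recovers all $s$-sparse signals.*

*Proof.* For large $C$ we have $\sqrt m/2\le q\le\sqrt m$, $p\ge m/2$ and $n_0\ge n/2\ge32m^{3/2}$. Hence $q\le p$, $16p^2\le n_0q$ and $pd\le n_0$.

For the two RIP conditions in Theorem III.1, the values of $\delta^2r$ are $q/400$ and $p/(400d)$. Both are at least $c\sqrt m$, while the prefactor in (11) is at most $C(9n)^{3s}$. So both conditions hold with the stated probability, and they then hold at every level $t\le s$.

For an arbitrary $\mathbf x^*$, apply Theorem III.1 to $H_t(\mathbf x^*)$ with $\boldsymbol\eta=A(\mathbf x^*-H_t(\mathbf x^*))$. Then $\xi\le\sigma_t(\mathbf x^*)$, so $K_t(A)\le1+120/\alpha\le241n/m$. □

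If the signal is fixed before the matrix is drawn, the dependence on $s$ becomes linear. The proof compares IAP with an idealized run, as Tropp and Gilbert [10] do for Orthogonal Matching Pursuit.

**Theorem III.3.** *Let $n\ge2$ and $n\ge Cs\log^2n$. There is a random matrix with at most $Cs\log n$ rows with the following property. Any fixed $\mathbf x^*$ with exactly $s$ nonzero entries, each of magnitude at least $2^{-n}\|\mathbf x^*\|$, is recovered by IAP with probability at least $1-100^{-s}-1/n$.*

*Proof.* Use (5) with $q=3C_1s$ and $p=\lceil300q\log n\rceil$, where $C_1$ is a large integer constant. The size assumptions of Section II hold for large $C$. Let $S=\operatorname{supp}\mathbf x^*$ and $\Omega=S\cup\mathcal D$. Since $|\Omega|\le5C_1s$, (11) shows that the hypothesis of Lemma II.1 holds with probability at least $1-100^{-s}$.

Consider the restricted run, in which $\mathbf v^k=H_s(\mathbf x^k_\Omega)$. It is always clean, and it satisfies (4) for $\mathbf z$ supported in $\Omega$. Facts (i) and (ii) above therefore apply with $\xi=0$, and this run converges to $\mathbf x^*$. It remains to show that unrestricted thresholding would make the same selections.

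The errors $\mathbf h^k$ of the restricted run depend only on the submatrix $Q_{\Omega\Omega}$. Multiplying $A$ on the right by an orthogonal transformation of the coordinates outside $\Omega$ preserves both this submatrix and the distribution of $A$. Hence each $(Q\mathbf h^k)_{\Omega^c}$ has a rotation invariant distribution, in dimension at least $n_0/2$.

Apply the second concentration bound with $t^2=10\log n$, followed by (7). Except on an event of probability at most $1/n$, for all $-1\le k<n^2$ and $j\notin\Omega$,

$$|x_j^{k+1}|\le\sqrt{\frac{20\log n}{n_0}}\,\|Q\mathbf h^k\|\le1.05\sqrt{\frac{20\log n}{p}}\,\|\tilde{\mathbf h}^k\|\le\frac{\|\tilde{\mathbf h}^k\|}{3\sqrt d}.$$

By (ii), the selections agree for these $k$. They also agree if $\mathbf h^k=0$.

For $k\ge n^2$, fact (i), inequality (7) and $\alpha\ge300/n$ give

$$\|\mathbf x^{k+1}-\mathbf x^*\|\le\|\mathbf h^k\|\le\sqrt n\,e^{-30n}\|\mathbf x^*\|<2^{-n-1}\|\mathbf x^*\|.$$

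Both rules then select $S$. □

## IV. Lower bounds

We construct signals on which a wrong atom keeps the last place in the support forever. Given sets $T^0,T^1,\dots$ of size $s$, define linear maps by

$$L_0\mathbf x=Q\mathbf x,\qquad L_{k+1}\mathbf x=Q\mathbf x+P(L_k\mathbf x)_{T^k}.$$

As long as IAP selects these sets, its iterates are $L_k\mathbf x^*$.

Let $\mathbf u$ have support $U$ of size $s-1$. Suppose that $T^k=T=U\cup\{j\}$ for all large $k$, and that $Q_{TT}$ is invertible. Let $R$ be the projector on the part of the row space orthogonal to $\{Q\mathbf e_t:t\in U\}$. Define $\Pi$ in the same way with $T$ in place of $U$. Then $R_{jj}>0$ and

$$\Pi\mathbf e_i=R\mathbf e_i-g_iR\mathbf e_j,\qquad\text{where }g_i=R_{ji}/R_{jj}. \tag{12}$$

**Lemma IV.1.** *In this setting, let $i\notin T$, $\theta,\omega\in\{\pm1\}$, $\nu\ge0$ and $\mathbf z=\theta\mathbf e_i+\omega\nu\mathbf e_j$. Assume that:*

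*(a) for each $k$ and all sufficiently small $\epsilon>0$, depending on $k$, the entries of $L_k(\mathbf u+\epsilon\mathbf z)$ in $T^k$ are strictly larger in magnitude than all the others;*

*(b) $\omega(L_k\mathbf u)_j\ge0$ for all large $k$;*

*(c) $\omega\theta g_i\ge0$ and $|g_i|+\nu>\|\Pi\mathbf e_i\|_\infty$.*

*Then, for all small $\epsilon>0$, the limiting error of IAP on $\mathbf u+\epsilon\mathbf z$ is at least $\epsilon(1-Q_{ii})$. If $\nu>0$, it follows that $\kappa_s(A)\ge(1-Q_{ii})/\nu$.*

By (12), the second inequality in (c) holds whenever $\nu>\|R\mathbf e_i\|_\infty$.

*Proof.* For large $k$,

$$(L_{k+1}\mathbf z)_T=(Q\mathbf z)_T+(I-Q_{TT})(L_k\mathbf z)_T.$$

This recursion is a contraction. Hence $L_k\mathbf z\to\mathbf c+\mathbf r$, where $\mathbf c$ is supported in $T$ and $\mathbf r=Q(\mathbf z-\mathbf c)$ vanishes on $T$. The latter property means that $\mathbf r$ is orthogonal to $Q\mathbf e_t$ for all $t\in T$. Therefore

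$$\mathbf r=\Pi\mathbf r=\theta\Pi\mathbf e_i,\qquad \mathbf r=R\mathbf r=R\mathbf z-c_jR\mathbf e_j.$$

From $r_j=0$ we get $c_j=\theta g_i+\omega\nu$, so (c) says that $\omega c_j>\|\mathbf r\|_\infty$. The same recursion gives $L_k\mathbf u\to\mathbf u$.

Consequently there is $k_1$ such that, for $k\ge k_1$ and $t\notin T$,

$$\omega(L_k\mathbf z)_j>|(L_k\mathbf z)_t|,\qquad \omega(L_k\mathbf u)_j\ge|(L_k\mathbf u)_t|.$$

The second inequality follows from (b) and from (a) with $\epsilon\to0$. Thus entry $j$ of $L_k(\mathbf u+\epsilon\mathbf z)$ exceeds every entry outside $T$ in magnitude, for all $\epsilon>0$ and $k\ge k_1$.

After enlarging $k_1$, the entries in $U$ do so too for small $\epsilon$, uniformly in $k\ge k_1$, because $L_k\mathbf u\to\mathbf u$ and $L_k\mathbf z$ is bounded. Assumption (a) covers the finitely many earlier steps. By induction, IAP selects $T^k$ at every step.

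The error in entry $i$ thus tends in magnitude to $\epsilon(1-\Pi_{ii})\ge\epsilon(1-Q_{ii})$, while $\sigma_s(\mathbf u+\epsilon\mathbf z)\le\epsilon\nu$. □

The next theorem completes the proof of (2).

**Theorem IV.2.** *Every $m\times n$ matrix $A$ with $n\ge64m$ satisfies $\max\{\kappa_1(A),\kappa_2(A)\}\ge n/(20m)$.*

*Proof.* Assume $\kappa_1(A)<\infty$. Then distinct 1-sparse vectors have distinct measurements, so every $2\times2$ principal submatrix of $Q$ is positive definite. Put $a=2m/n\le1/32$, and call atom $i$ *small* if $Q_{ii}\le a$. More than $n/2$ atoms are small.

*Step 1: blocking an atom at level 1.* We have $\|\mathbf x^k\|\ge\|\mathbf x^0\|$, and $\|\mathbf x^k-\mathbf v^k\|$ is nonincreasing. Hence $\|\mathbf v^k\|\ge\|\mathbf v^0\|$. If $k\ge0$ and $v_i^k=0$, then (3) and (4) give $|x_i^{k+1}|\le\sqrt{Q_{ii}}\|\mathbf x^0-\mathbf v^0\|$. So atom $i$ is never selected if

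$$\max\big\{|x_i^0|,\ \sqrt{Q_{ii}}\,\|\mathbf x^0-\mathbf v^0\|\big\}<\|\mathbf x^0\|_\infty. \tag{13}$$

We apply this to $\mathbf x^*=\mathbf e_i\pm\nu\mathbf e_j$, with $0<\nu<1$ and the sign of $Q_{ij}$ (either sign if $Q_{ij}=0$). If $i$ is never selected, the error is always at least $(1-\nu)/2$. Thus (13) implies $\kappa_1\ge(1-\nu)/(2\nu)$.

Suppose first that $|Q_{ij}|\ge Q_{ii}$ for some $j\ne i$. Then $Q_{jj}>Q_{ij}^2/Q_{ii}\ge|Q_{ij}|$, so

$$|x_j^0|=|Q_{ij}|+\nu Q_{jj}>Q_{ii}+\nu|Q_{ij}|=|x_i^0|.$$

The other inequality in (13) holds strictly at $\nu=0$, where $\|\mathbf x^0-\mathbf v^0\|<\sqrt{Q_{ii}}$ and $\|\mathbf x^0\|_\infty\ge Q_{ii}$. By continuity, (13) holds for all small $\nu>0$, which forces $\kappa_1=\infty$. We conclude that

$$|Q_{ij}|<Q_{ii}\quad\text{for all }i\ne j. \tag{14}$$

Suppose next that $Q_{jj}\ge1/2$ for some $j$. Take a small $i$ and $\nu=4a$. Both terms on the left of (13) are at most

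$$\sqrt{Q_{ii}}\,\|\mathbf x^0\|\le\sqrt a(\sqrt a+4a)<2a\le|x_j^0|.$$

Hence $\kappa_1\ge(1-4a)/(8a)\ge n/(20m)$. We may therefore assume that all leverages are below $1/2$.

*Step 2: choosing three atoms.* Let $\mu_l=\max_{t\ne l}|Q_{tl}|$, and let $J_l$ be the set of maximizers. We have $\mu_l>0$, because $\sum_{t\ne l}Q_{tl}^2=Q_{ll}-Q_{ll}^2>0$.

There are distinct small atoms $l,i$ such that either $i\notin J_l$, or $Q_{li}Q_{lt}Q_{it}<0$ for some $t\in J_l$. Otherwise, all off-diagonal entries among small atoms would have a common magnitude $\mu$, and after changing signs of columns they would all equal $\mu$. By (14), this submatrix would be $\mu\mathbf 1\mathbf 1^T$ plus a positive diagonal matrix. Its rank would exceed $n/2>m$, which is impossible.

Fix such $l,i$, and change signs of columns so that $Q_{tl}=\mu:=\mu_l$ for all $t\in J_l$. Take $\mathbf u=\mathbf e_l$, so that

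$$R_{ti}=Q_{ti}-Q_{tl}Q_{li}/Q_{ll}.$$

If $i\notin J_l$, choose $\theta$ with $\max_{t\in J_l}\theta R_{ti}\ge0$. If $i\in J_l$, choose $\theta=-1$; then this maximum is positive and is not attained at $i$. In both cases let $j\ne i$ attain it. Since $Q_{ti}-R_{ti}$ is constant on $J_l$, the index $j$ also maximizes $\theta Q_{ti}$ there.

*Step 3: trapping at level 2.* We apply Lemma IV.1 with $T^k=\{l,j\}$ for all $k$, $\omega=1$ and $\nu=2a$. By (14), $\|R\mathbf e_i\|_\infty<2Q_{ii}\le\nu$, so (c) holds.

At $k=0$, the largest entry of $Q\mathbf e_l$ is entry $l$, followed by the tied entries in $J_l$. The perturbation resolves the tie in favor of $j$, because for $t\in J_l\setminus\{j\}$,

$$(Q\mathbf z)_j-(Q\mathbf z)_t\ge\nu(Q_{jj}-Q_{tj})>0.$$

For the later steps, write $(L_k\mathbf u)_l=1-\beta_k$ and $(L_k\mathbf u)_j=\gamma_k$. Starting from $\beta_{-1}=1$ and $\gamma_{-1}=0$,

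$$\beta_{k+1}=(1-Q_{ll})\beta_k+\mu\gamma_k,\qquad \gamma_{k+1}=\mu\beta_k+(1-Q_{jj})\gamma_k.$$

Both sequences are positive for $k\ge0$. Their sum strictly decreases by (14), so $1-\beta_k>\gamma_k$. For $t\notin\{l,j\}$ and $k\ge0$, the bound $|Q_{tj}|<Q_{jj}<1-Q_{jj}$ gives

$$|(L_{k+1}\mathbf u)_t|\le\mu\beta_k+|Q_{tj}|\gamma_k<\gamma_{k+1}.$$

Thus (a) and (b) hold, and $\kappa_2\ge(1-a)/(2a)\ge n/(20m)$. □

Our last theorem concerns a single, arbitrary level $s$. It shows that, outside a null set of matrices, uneven leverages are necessary when $m$ is small.

**Theorem IV.3.** *Let $2\le s\le m\le n/4$. For Lebesgue almost every $A\in\mathbb R^{m\times n}$, if IAP at level $s$ recovers all $s$-sparse signals, then*

$$\max_iQ_{ii}\ge\frac1{1+\sqrt m}\qquad\text{and}\qquad\kappa_s(A)\ge\frac12\sqrt{\frac nm}.$$

*Proof.* Let $\mathbf u$ be the indicator vector of $U=\{1,\dots,s-1\}$.

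*Step 1: generic matrices.* For almost every $A$, all $m\times m$ minors are nonzero. Then $Q$ is injective on the vectors supported in any set of size $s$, and so is $P$ for any set of size $s+1$.

Moreover, for almost every $A$, the entries of $L_k\mathbf u$ have distinct magnitudes for every finite sequence of supports. Indeed, $(L_k\mathbf u)_i^2-(L_k\mathbf u)_j^2$ is a rational function of $A$, and there are countably many such functions. It suffices to find, for each, one rank-$m$ projector at which it is nonzero.

- If $i\in U$, take $Q$ diagonal with $Q_{ii}=1$ and $Q_{jj}=0$. The two entries are then $1$ and $0$. The case $j\in U$ is symmetric.
- If $i,j\notin U$, let $Q$ have a block on $\{1,i\}$ with all entries $1/2$, and be diagonal elsewhere with $Q_{jj}=0$. Then $x_j^k=0$ and $x_1^k+x_i^k=1$, while $x_i^{k+1}=(1+v_i^k-v_1^k)/2$ stays in $(0,1)$ by induction.

*Step 2: the support becomes constant.* Run IAP on $\mathbf u$. Since it converges to $\mathbf u$, for large $k$ it selects $T^k=U\cup\{j_k\}$. The error $\mathbf h^k=\mathbf u-\mathbf v^k$ is nonzero by Step 1, and $\mathbf h^{k+1}=(P\mathbf h^k)_{T^{k+1}}$. This is a truncated power iteration, and we use its monotonicity, as in [13].

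Put $\boldsymbol\phi^k=\mathbf h^k/\|\mathbf h^k\|$. The index $j_{k+1}$ maximizes $|(P\boldsymbol\phi^k)_t|$ outside $U$, so

$$\langle P\boldsymbol\phi^k,\boldsymbol\phi^{k+1}\rangle=\|(P\boldsymbol\phi^k)_{T^{k+1}}\|\ge\|(P\boldsymbol\phi^k)_{T^k}\|\ge\|P\boldsymbol\phi^k\|^2.$$

It follows that

$$\|P(\boldsymbol\phi^{k+1}-\boldsymbol\phi^k)\|^2\le\|P\boldsymbol\phi^{k+1}\|^2-\|P\boldsymbol\phi^k\|^2.$$

The right side telescopes and the differences are $(s+1)$-sparse, so $\boldsymbol\phi^{k+1}-\boldsymbol\phi^k\to0$. Whenever $j_{k+1}\ne j_k$,

$$\max_{t\notin U}|(P\boldsymbol\phi^k)_t|\le|\phi^{k+1}_{j_{k+1}}|\le\|\boldsymbol\phi^{k+1}-\boldsymbol\phi^k\|.$$

If this happened infinitely often, a limit point $\boldsymbol\phi$ would be an $s$-sparse unit vector with $P\boldsymbol\phi$ supported in $U$. Since $QP\boldsymbol\phi=0$, Step 1 would give $P\boldsymbol\phi=0$ and then $\boldsymbol\phi=0$, a contradiction. Hence $T^k=T=U\cup\{j\}$ eventually.

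From then on $\mathbf h^{k+1}=P_{TT}\mathbf h^k$, with $P_{TT}$ positive definite. The nonzero sequence $x_j^k=-h_j^k$ is thus a linear combination of powers of positive numbers, and it eventually has a constant sign $\omega$. Assumptions (a) and (b) of Lemma IV.1 now hold for every $i\notin T$, $\theta$ and $\nu$. Choose $\theta$ so that $\omega\theta g_i\ge0$.

*Step 3: the two bounds.* Let $\lambda=\max_iQ_{ii}$, which we may assume is below 1. With $\nu=0$, the signal in Lemma IV.1 is $s$-sparse and must be recovered. So (c) fails, and for every $i\notin T$,

$$|g_i|\le\|\Pi\mathbf e_i\|_\infty\le\sqrt{\lambda Q_{ii}}.$$

Since $g_j=1$, $g_i=0$ on $U$, and $R$ is a projector,

$$\frac1\lambda\le\frac1{R_{jj}}=\sum_ig_i^2\le1+\lambda m.$$

This implies $\lambda\ge1/(1+\sqrt m)$.

For the second bound, pick $i\notin T$ with $Q_{ii}\le m/(n-s)\le4m/(3n)\le1/3$. As $\|R\mathbf e_i\|_\infty\le\sqrt{Q_{ii}}$, the lemma applies with any $\nu>\sqrt{Q_{ii}}$. It gives $\kappa_s\ge\frac23\sqrt{3n/(4m)}\ge\frac12\sqrt{n/m}$. □

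This theorem also limits what spectral insensitivity can mean. Let $s\ge2$, let $m$ be in the range of Theorem III.2, and let $G$ be an $m\times n$ Gaussian matrix. With probability at least $1-2ne^{-cm}$, all its leverages are at most $2m/n<1/(1+\sqrt m)$. IAP then fails on some $s$-sparse signal.

Now let $Q_0$ be the projector of a matrix satisfying the hypotheses of Theorem III.1. Consider the invertible dictionary $D_\epsilon=Q_0+\epsilon(I-Q_0)$ and the effective matrix $GD_\epsilon$, a product of the kind used in the second experiment of [1]. For $\epsilon=1$ this is $G$. As $\epsilon\to0$, its row space tends almost surely to the range of $Q_0$, so IAP recovers all $s$-sparse coefficient vectors with probability tending to 1. Although IAP is insensitive to the singular values of the effective matrix, those of the dictionary can decide whether it succeeds.

## V. Conclusions

The requirement $m>n/2$ in the known guarantee is not a limitation of IAP itself. With decoy atoms and unit step size, $O(s^2\log^2n)$ measurements recover all $s$-sparse signals when $n\ge C(s\log n)^3$. For a fixed signal with exactly $s$ nonzero entries, none exponentially small, $O(s\log n)$ measurements suffice with high probability when $n\ge Cs\log^2n$. In the range of (2), the best error amplification over the levels up to $s$ has order exactly $n/m$.

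We have not shown that the factor $s^2$ is necessary for uniform recovery. At a single prescribed level, our lower bound on the amplification is only of order $\sqrt{n/m}$, and it excludes a null set of matrices.
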